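# A Short Proof of the Circular Sweep Theorem for Smart Evaders, with a Corrected End Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evaders of speed at most $V_T$ start in a disk of radius $R_0>r$, and a line sensor of length $2r$ circles the disk at speed $V_s$. Francos and Bruckstein derived a critical velocity $V_c=2\pi R_0V_T/r+V_T$ for confining the evaders, and a total search time for higher velocities. We give a short proof that follows a single evader and uses the intermediate value theorem. One lemma yields both confinement for $V_s\ge V_c$ and the validity of every inward step for $V_s>V_c$. If in addition $V_s\ge 11V_T$, which the original hypotheses imply, all evaders are detected within the original total time. The process is unchanged except for the lengths of its last three straight moves. A correction is necessary, since with the original lengths an evader escapes for some admissible parameters.

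## I. Introduction

A basic task for a team of sensing agents is to find targets that move and try to stay hidden. A smart target may know the entire search plan, so a guarantee of detection has to cover every path that respects the target's speed limit.

Such questions go back to the wartime patrol problems described by Koopman [1]. Vincent and Rubin [2] and Altshuler et al. [3] studied formations that sweep a corridor. McGee and Hedrick [4] and Hew [5] treated searchers with disk shaped sensors. Francos and Bruckstein [6] introduced the process considered here, in which a line sensor alternates circular sweeps with inward steps and finishes with three straight moves. They later studied swarms [7], [8] and faster spiral processes [9]. The same-direction circular sweep of [8] is analyzed by the method of [6], and we know of no other analysis of this process.

The main result of [6] consists of its Theorems 5–8. The velocity $V_c$ confines the evaders. At any higher velocity the sweep radius falls to $r$ after an explicit number $N$ of iterations. If also

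$$V_s\ge\left(\pi+2+\sqrt{\pi^2+6\pi+7}\right)V_T\approx 11.118\,V_T,\tag{1}$$

which is condition (37) of [6], then all evaders are found within an explicit time $T_{circular}+T_{in}+T_{one}$. The derivation singles out a worst starting point, follows its wavefront, minimizes a transcendental function, approximates an arcsine and sums several recurrences.

We prove this result without a worst point, a minimization or an approximation. We look instead at the first moment at which the sensor points toward a given evader. If the evader is then beyond the outer tip, it has been far from the center for so long that the sensor must already have overtaken it. The times follow from one telescoping sum, and the end game amounts to crossing a rectangle.

The process and its formulas are due to [6], as is the allowance for an extra arc of length $r$ in each sweep. Comparing angular velocities is a classical device, familiar from the puzzle of escaping a circular lake [10, Section 4.4]. It is used in [6] to explain why an end game is needed.

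The end game of [6] is not correct as printed. It can miss an evader, and it lasts longer than the stated total time (Appendix A). We keep the directions of its three moves and change their lengths. As in the multi-sweeper end game of [8], we use the full length $2r$ of the sensor as the margin. This gives the stated time bound under a hypothesis slightly weaker than (1). The universal lower bound of [6] and its finer estimates of the critical velocity are separate results, which we neither use nor reprove.

Section II sets up the model. Section III proves the main lemma and confinement. Section IV treats the shrinking sweeps, and Section V the end game and the total time. The appendices only compare our statements with those of [6].

## II. Preliminary Observations on Circular Sweeps

We measure length in units of $r$ and time in units of $r/V_T$. Thus $r=V_T=1$, and the center of the sensor moves at speed $v=V_s/V_T$. We write $c=2\pi+1$.

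An *evader* is a path $E(t)$ with $|E(t)-E(s)|\le|t-s|$ that starts within distance $R_0$ of the origin. It is *detected* when it lies on the sensor, a closed segment of length $2$.

Until the end game the sensor lies on a closed ray from the origin, which we call *the ray*. In a *sweep of radius* $R\ge1$, the sensor occupies the distances $[R-1,R+1]$ along the ray. The ray makes one counterclockwise turn at angular velocity $v/R$, starting on the positive $y$ axis. In a *step*, the sensor slides inward along that axis.

An evader is *aligned* when it lies on the ray. An undetected aligned evader is either nearer to the origin than the inner tip or farther than the outer tip. We use two facts.

**(A)** Suppose the ray turns from edge to edge across an open half-plane whose boundary contains the origin. An evader that stays in this half-plane meanwhile is aligned at some time.

**(B)** Suppose an evader avoids the origin during a time interval, and the angle of the ray gains more than $2\pi$ on its polar angle. Then it is aligned at an interior time of the interval.

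Both follow from the intermediate value theorem, applied to a continuous choice of the difference between the two angles.

## III. Confinement at the Critical Velocity

**Lemma 1.** *Let $0\le d\le R-1$ and*

$$(v+1)\,d\le v-1-2\pi R.\tag{2}$$

*Let the sensor perform a sweep of radius $R$, a step of length $d$ and a sweep of radius $R-d$. Suppose an evader is undetected throughout and has $|E|\le R$ when the first sweep begins. Then it has $|E|\le R-d$ when the second sweep begins.*

*Proof.* Let the two sweeps begin at times $0$ and $\tau=(2\pi R+d)/v$, and put $W=\tau+1/v$. Condition (2) says that $W\le1-d$.

Suppose that $|E(\tau)|>R-d$, and let $u=E(\tau)/|E(\tau)|$. Every time $t$ of the maneuver satisfies $|t-\tau|\le\tau<1-d$, so

$$\langle E(t),u\rangle>(R-d)-(1-d)=R-1\ge0.$$

Hence the evader stays in an open half-plane, and stays farther out than the inner tip. Two full turns carry the ray across this half-plane, so by (A) there is a first time $t$ of alignment. The evader is then beyond the outer tip:

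$$|E(t)|>R-d+1\ge R+W.$$

Since $|E(0)|\le R$, we have $t>W$. Moreover $|E|>R$ throughout $[t-W,t]$, so on this interval the evader's polar angle changes by less than $W/R\le1/R$. The ray pauses for a time of at most $d/v$, and otherwise turns at a rate of at least $v/R$. It therefore turns by at least

$$\frac vR\left(W-\frac dv\right)=2\pi+\frac1R.$$

By (B) there is an alignment before $t$, a contradiction. ∎

**Theorem 1.** *Let $R_0\ge1$ and $v\ge2\pi R_0+1$, that is, $V_s\ge V_c$. Under repeated sweeps of radius $R_0$, no evader leaves the disk of radius $R_0+1$ undetected.*

*Proof.* An evader that did so could stop outside this disk and never be detected. By Lemma 1 with $d=0$, it would have $|E|\le R_0$ at the start of every sweep. Each sweep lasts $2\pi R_0/v<1$, so it would have $|E|<R_0+1$ at all times, a contradiction. ∎

## IV. Analysis of the Shrinking Sweeps

From now on let $R_0>1$ and $\Delta=v-1-2\pi R_0>0$, that is, $V_s>V_c$. Following [6], define

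$$d_i=\frac{v-1-2\pi R_i}{v+1},\qquad R_{i+1}=R_i-d_i,\qquad q=1+\frac{2\pi}{v+1},\tag{3}$$

and let $N$ be the first index with $R_N\le1$. The sensor performs sweeps numbered $0,\dots,N$, of radii $R_0,\dots,R_{N-1},1$, joined by steps. Formulas (4)–(6) below are (19), (21) and (20) of [6] in our units.

**Theorem 2.** *For $R_0>1$ and $\Delta>0$, the number of iterations is*

$$N=\left\lceil\frac{\ln\big((v-c)/\Delta\big)}{\ln q}\right\rceil.\tag{4}$$

*For $0\le i\le N$, every evader that is undetected at the end of sweep $i$ had $|E|\le\max(R_i,1)$ at its start. The sweeps take a total time of*

$$T_{circular}=-\frac{R_0(v+1)}{v}+\frac{(v-1)(v+1+2\pi N)}{2\pi v}-\frac{q^N\Delta\,(v+1)}{2\pi v}+\frac{2\pi}{v}.\tag{5}$$

*The steps take a total time of $(R_0-1)/v$, which is less than*

$$T_{in}=\frac{R_0}{v}-\frac{q^{N-1}\Delta}{v(v+1)}.\tag{6}$$

*Proof.* By (3) we have $d_{i+1}=qd_i$, and hence

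$$v-1-2\pi R_i=(v+1)\,d_i=q^i\Delta.\tag{7}$$

So $R_i\le1$ exactly when $q^i\Delta\ge v-c$, which gives (4). The step after sweep $i$ has length at most $d_i$ and therefore satisfies (2). The claim about evaders follows from Lemma 1 by induction.

Summing the first equality in (7) gives

$$\sum_{i<N}2\pi R_i=N(v-1)-(v+1)(R_0-R_N).$$

Substitute $R_N=(v-1-q^N\Delta)/(2\pi)$, add $2\pi$ for sweep $N$ and divide by $v$ to obtain (5). Finally $vT_{in}=R_0-d_{N-1}$, so

$$vT_{in}-(R_0-1)=1-d_{N-1}=\frac{2+2\pi R_{N-1}}{v+1}>\frac{c}{v+1}.\tag{8}$$

∎

This is the precise sense in which the circles bound the evader region. An evader just ahead of the sensor can be outside the current circle when a sweep begins, but it is caught during that sweep. The extra arc in [6] is meant for these evaders.

## V. The End Game and the Total Search Time

After sweep $N$ the sensor is the segment $\{0\}\times[0,2]$. It now stays vertical and moves

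$$\text{down by }\frac{9-\pi/2}{v},\qquad\text{right by }\frac{9-\pi}{v},\qquad\text{left by }\frac{18-\pi}{v}.\tag{9}$$

The total length of these moves is $L=(36-5\pi/2)/v<29/v$.

**Theorem 3.** *If $R_0>1$, $\Delta>0$ and $v\ge11$, then every evader is detected by the end of the moves (9).*

*Proof.* Reset the clock so that sweep $N$ begins at time $0$. The moves end at time $(2\pi+L)/v$, which is less than $9/v$ because $2\pi+29/11<9$.

The last step has length $h=R_{N-1}-1$, and the inequality $h\le d_{N-1}$ reads

$$(v+c)\,h\le v-c.\tag{10}$$

In particular $h<1$. The last quarter of sweep $N-1$ begins at time $-t_0$, where

$$t_0=\frac{h+\pi(1+h)/2}{v}<1.$$

Suppose an evader $E=(x,y)$ is never detected. Theorem 2 gives $|E(0)|\le1$, so $|E|<2$ on $[-t_0,2\pi/v]$. An alignment in this interval therefore puts the evader nearer to the origin than the inner tip. This forces $|E|<h$, and it is impossible from time $0$ on, when the inner tip is at the origin.

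During this interval the ray crosses the four half-planes $y>0$, $x<0$, $y<0$ and $x>0$. The crossings begin at times $-t_0$, $0$, $\pi/(2v)$ and $\pi/v$. By (A), they contain moments at which $y\le h$, $x\ge0$, $y\ge0$ and $x\le0$, respectively. The speed limit now gives, for all $t\ge2\pi/v$,

$$-t\le x(t)\le t-\frac{\pi}{v},\qquad -t+\frac{\pi}{2v}\le y(t)\le t+t_0+h.\tag{11}$$

During the moves (9), the evader is thus confined to the rectangle obtained by putting $t=9/v$ in these bounds. By (10), the height of this rectangle is

$$\frac{18+(v+1+\pi/2)\,h}{v}\le\frac{18+v-c}{v}<\frac{v+11}{v}\le2.$$

The first two moves bring the lower tip of the sensor to the lower right corner of the rectangle. The third carries it to the lower left corner. At some moment of this move the sensor and the evader have the same $x$ coordinate. Since the sensor spans the full height of the rectangle, the evader is detected. ∎

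**Theorem 4.** *Let $R_0>1$, $\Delta>0$ and $v\ge11$; the last condition holds whenever (1) does. The circular sweep process followed by the moves (9) detects every evader in a time less than*

$$T=T_{circular}+T_{in}+T_{one},\qquad T_{one}=\frac{c\,(3v-1)}{v\,(v-1)^2}.\tag{12}$$

Here $T_{one}$ is expression (39) of [6] in our units.

*Proof.* By Theorems 2 and 3, all evaders are detected by time $T_{circular}+(R_0-1+L)/v$. By (8),

$$v\,(T_{in}+T_{one})-(R_0-1)>\frac{c}{v+1}+\frac{3c}{v-1}>\frac{4c}{v}>\frac{29}{v}>L.$$

∎

## VI. Conclusions

The critical velocity and the inward steps of the circular sweep both come from inequality (2). It ensures that the sensor overtakes an evader before the evader can pass the outer tip. The last sweep and a quarter then confine the remaining evaders to a rectangle. For $R_0>r$, $V_s>V_c$ and $V_s\ge11V_T$, one pass over this rectangle completes the search within the time $T_{circular}+T_{in}+T_{one}$ of Francos and Bruckstein.

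## Appendix A

In the end game of [6], the sensor moves down by $1$, so that it spans $-1\le y\le1$. With the clock of Theorem 3, it then moves right and reaches $x=t_1$ at time $t_1=c/(v-1)$. Finally it moves left and reaches $x=-t_2$ at time $t_2=c(v+1)/(v-1)^2$.

*These moves can fail under (1).* Take $R_0=1.2$ and $v=11.12$. Then (1) holds, $\Delta>0$ and $N=1$. Let $\varepsilon=10^{-4}$.

An evader waits at $(\varepsilon,\,0.2-\varepsilon)$ during sweep $0$, nearer to the origin than the inner tip. It then runs upward at full speed. Its only deviation is a sidestep to $x=-\varepsilon$ halfway through sweep $1$, while the sensor points downward. It thus avoids the step and sweep $1$, and remains to the left of the sensor until the sensor returns to $x=0$ on the leftward move. Its height at that moment is

$$0.2-3\varepsilon+\frac{0.2+c}{v}+\frac{2c}{v(v-1)}>1.002.$$

It is above the upper tip and is never detected.

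*These moves succeed if $R_0>1$, $\Delta>0$ and $v\ge30$.* This range includes the numerical example of [6]. Here $(v-c)/(v+c)>0.6$, so (10) gives

$$v\,(h+t_0)=\left(v+c-\frac{3\pi}{2}\right)h+\frac\pi2\le v-c-0.9\pi+\frac\pi2<v-8.5.$$

Also $vt_2\le 930c/841<8.1$, so $h+t_0+t_2<1$. By (11), an undetected evader has $|x(t)|\le t$ and $|y(t)|<1$ on $[t_1,t_2]$. The leftward move therefore meets it.

*The total time.* With these moves the process lasts $T_{circular}+R_0/v+T_{one}=T+d_{N-1}/v$, which exceeds $T$.

Theorem 8 of [6] defines $T$ as the sum in (12), and its reported numerical value agrees with that sum. Its expanded expression (43) contains an algebraic slip: it equals $T-d_{N-1}$, which is negative for fixed $R_0$ and large $v$. We have therefore used the sum.

## Appendix B

Theorem 5 of [6] expresses confinement through the positivity of a function $f(t,v)$. Theorem 1 above proves confinement directly, but this inequality also has a short proof. In our units, with $\theta=vt/R_0\in[0,\pi/2]$, the function is given by

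$$2R_0(R_0+1)\,f=1+4R_0(R_0+1)\sin^2\frac\theta2-\frac{(2\pi R_0+R_0\theta)^2}{v^2}.$$

Let $R_0\ge1$ and $v\ge2\pi R_0+1$. The Cauchy–Schwarz inequality and $\sin(\theta/2)\ge\theta/\pi$ give

$$(2\pi R_0+R_0\theta)^2\le\left(4\pi^2R_0^2+\frac{\pi^2}{4}\right)\left(1+\frac{4R_0^2\theta^2}{\pi^2}\right)<v^2\left(1+4R_0(R_0+1)\sin^2\frac\theta2\right).$$

Hence $f>0$ on the whole interval.
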